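# Sharp convergence conditions for continuous-time integral dynamics in aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-decentralized integral dynamics of De Persis and Grammatico for aggregative games with $\ell$-strongly convex local costs, price matrix $C$ and control gain $k$. We prove global exponential convergence whenever the numerical range of $C$ lies in the parabolic region $\{a+jb : kb^2<(k+\ell)^2(\ell+a)\}$. The costs may be nonsmooth, and the rate and the constants are explicit and independent of the number of agents. The condition is necessary if $C$ is normal, and necessary up to a factor of four for every $C$. For normal $C$ and $k\ge 3\ell$, the rate is the exact worst-case rate. We also find the corresponding sharp condition under affine coupling constraints, and we show by a counterexample that the originally stated condition is not sufficient.

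**Keywords:** Aggregative games, Projected dynamical systems, Absolute stability, Numerical range.

## I. Introduction

In an aggregative game, each agent reacts to the others only through a statistic of the population, such as the average demand that sets an electricity price. This structure suits semi-decentralized computation, in which a coordinator measures the average and broadcasts one signal. The coordinator usually knows the pricing rule, but little about the private costs and constraints. Its tuning should therefore work for a whole class of populations.

Many equilibrium seeking methods are available for these games. They include semi-decentralized iterations [3], [4], distributed continuous-time dynamics [5], [6], and tracking schemes with linear convergence [7]. These works allow more general couplings than we do. They analyze other algorithms, and give sufficient tuning conditions that typically involve Lipschitz constants of the game mapping.

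Here we consider the dynamics of De Persis and Grammatico [1], where the agents follow projected gradients and the coordinator filters their average with gain $k$. The main theorem of [1] asserts exponential convergence if $\min\{\ell,k\}>\frac12\|C\|_\infty+\frac{k}{2N}$, where $N$ is the number of agents. The closest later work that we know of is [2]. It adds coupling constraints and proves asymptotic convergence when the joint mapping of agents and coordinator is strictly monotone. Neither work gives a necessary condition.

Our contribution is to identify the gains that work for all populations.

- We prove exponential convergence under a condition that involves neither $N$ nor any smoothness constant (Theorem 1). If the games are strongly monotone for all admissible costs, the condition admits every sufficiently small and every sufficiently large gain.
- We prove that the condition is exact for normal price matrices and loses at most a factor of four in general. No condition based on the numerical range can be weaker (Theorem 2).
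- We prove the analogous sharp result for the primal-dual dynamics of [2] (Theorem 3).

We also show that the theorem of [1] fails as stated, and that our condition strictly contains its corrected version.

The tools are classical. Lemma 2 is a first-order Zames–Falb inequality [8] with exponential weights, as developed in [9]–[11]; see also [12] for related rate estimates. Lemma 3 is the Parseval argument behind the circle criterion. Planar rotations were used by Attouch and Maingé [13] to show that a damping condition for second-order dynamics with non-potential forces is sharp. The new step is a choice of multiplier that reduces every pair $(k,\ell)$ to a system with two equal time constants, after which the sufficient condition meets the linear stability boundary. This exactness is not automatic, since the Zames–Falb test is not necessary in general [14].

Section II describes the setup and Section III states the main results. Section IV treats coupling constraints. Section V compares the conditions, Section VI gives an example, and Section VII concludes. All proofs are in the Appendix.

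### Basic notation

The imaginary unit is $j$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $\boldsymbol x=\mathrm{col}(x^1,\dots,x^N)$ we write $\mathrm{avg}(\boldsymbol x):=\frac1N\sum_i x^i$ and $\|\boldsymbol x\|_N:=\|\boldsymbol x\|/\sqrt N$. The symmetric part of $C$ is $C_{\rm s}$. The indicator function and the normal cone of a set $\mathcal S$ are $\iota_{\mathcal S}$ and $\mathrm N_{\mathcal S}$, and $\partial$ is the convex subdifferential.

### Definitions

For $\mu>0$ and a signal $u$, let $(F_\mu u)(t):=\int_0^te^{-\mu(t-\tau)}u(\tau)\,d\tau$.

The numerical range of a real square matrix $B$ is $\mathcal W(B):=\{v^*Bv: v\text{ complex},\ \|v\|=1\}$. If $B$ is normal, this is the convex hull of its eigenvalues. If $B$ is block diagonal, it is the convex hull of the numerical ranges of the blocks. We set

$$\phi(\zeta):=\tfrac12(|\zeta|-\mathrm{Re}\,\zeta)=\big(\mathrm{Re}\sqrt{-\zeta}\big)^2,\qquad \chi(B):=\max_{\zeta\in\mathcal W(B)}\phi(\zeta).$$

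The function $\phi$ is convex and nonnegative. For $c>0$, squaring gives

$$\phi(\zeta)<c\iff(\mathrm{Im}\,\zeta)^2<4c\,(c+\mathrm{Re}\,\zeta).\tag{1}$$

## II. Technical background: Aggregative games and integral dynamics

Each agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^n$ and has the cost

$$J^i(x^i,\sigma)=f^i(x^i)+(C\sigma)^\top x^i+\iota_{\mathcal X^i}(x^i),$$

where $f^i:\mathbb R^n\to\mathbb R$, $C\in\mathbb R^{n\times n}$, and $\sigma$ stands for the average decision. The constant $\ell>0$ is fixed throughout.

**Standing Assumption 1** (*Strong convexity*). Each set $\mathcal X^i$ is nonempty, closed and convex. Each function $\varphi^i:=f^i+\iota_{\mathcal X^i}$ is lower semicontinuous, $\ell$-strongly convex, and subdifferentiable at every point of $\mathcal X^i$. □

We write $\boldsymbol{\mathcal X}:=\prod_i\mathcal X^i$, $\varphi(\boldsymbol x):=\sum_i\varphi^i(x^i)$ and $\boldsymbol C:=\frac1N\mathbf 1\mathbf 1^\top\otimes C$.

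**Definition 1** (*Aggregative equilibrium*, from [1]). A vector $\bar{\boldsymbol x}$ is an aggregative equilibrium if each $\bar x^i$ minimizes $J^i(\cdot,\mathrm{avg}(\bar{\boldsymbol x}))$, that is, if $0\in\partial\varphi(\bar{\boldsymbol x})+\boldsymbol C\bar{\boldsymbol x}$. □

For a gain $k>0$, the integral dynamics are

$$\dot x^i\in-\partial\varphi^i(x^i)-C\sigma\quad\forall i,\qquad\dot\sigma=k\,(\mathrm{avg}(\boldsymbol x)-\sigma).\tag{2}$$

**Remark 1.** In [1], the sets are compact, the functions $f^i$ are twice continuously differentiable, and $\dot x^i$ is the projection of $-\nabla f^i(x^i)-C\sigma$ onto the tangent cone of $\mathcal X^i$. In that case $\partial\varphi^i=\nabla f^i+\mathrm N_{\mathcal X^i}$. By Moreau's decomposition, the Carathéodory solution in [1] solves (2). By uniqueness (Lemma 1), the two solutions coincide. □

**Lemma 1** (*Solutions and equilibria*). From each point of $\boldsymbol{\mathcal X}\times\mathbb R^n$, (2) has a unique solution on $[0,\infty)$. It is locally Lipschitz and stays in $\boldsymbol{\mathcal X}\times\mathbb R^n$. The equilibria of (2) are the pairs $(\bar{\boldsymbol x},\mathrm{avg}(\bar{\boldsymbol x}))$ with $\bar{\boldsymbol x}$ an aggregative equilibrium. If $\ell I+C_{\rm s}\succ0$, there is exactly one equilibrium. □

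## III. Sharp conditions for aggregative equilibrium seeking

We measure the asymmetry of the price matrix by

$$\gamma(C):=\max_{a+jb\in\mathcal W(C)}\frac{b^2}{\ell+a}\quad\text{if }\ell I+C_{\rm s}\succ0,\qquad\gamma(C):=\infty\quad\text{otherwise}.$$

The maximized function is convex, so for normal $C$ the maximum is attained at an eigenvalue. Our convergence condition is

$$\boxed{\ \gamma(C)<\kappa:=\frac{(k+\ell)^2}{k}.\ }\tag{3}$$

Note that $\kappa\ge4\ell$. To describe the rate, we define

$$m:=\tfrac{k+\ell}2,\qquad d:=\tfrac{k-\ell}2,\qquad\alpha:=\max\{k,m\},\qquad\rho_C:=m-\sqrt{\chi(kC-d^2I)}.$$

Then $-\rho_C$ is the largest real part of a root of the polynomials

$$(s+\ell)(s+k)+k\zeta=(s+m)^2+k\zeta-d^2,\qquad\zeta\in\mathcal W(C).\tag{4}$$

Since $m^2-d^2=k\ell$, (1) with $c=m^2$ shows that (3) holds if and only if $\rho_C>0$.

The analysis rests on two dissipation inequalities, one for the agents and one for the coordinator, and on a change of variables that matches them.

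**Lemma 2** (*Convex storage inequality*, cf. [8]–[11]). Let $g$ be a lower semicontinuous, extended-valued convex function with $g\ge g(0)=0$. Let $u,w$ be measurable, locally bounded signals with $w\in\partial g(u)$ almost everywhere. If $\mu>0$, $c,\rho\ge0$ and $c+2\rho\le\mu$, then for all $T\ge0$,

$$\int_0^Te^{2\rho t}\,w^\top(u-cF_\mu u)\,dt\ge0,\qquad\int_0^Te^{2\rho t}\,u^\top(w-cF_\mu w)\,dt\ge0.\qquad\square$$

**Lemma 3** (*Passivity shortage of the filter*). For every real square matrix $B$, every $\mu>0$ and every $z\in L^2(0,T)$,

$$\int_0^Tz^\top BF_\mu z\,dt\ge-\frac{\chi(B)}{\mu}\int_0^T\|z\|^2dt.\qquad\square$$

Fix an equilibrium $(\bar{\boldsymbol x},\bar\sigma)$ and a solution of (2). Put $y:=\boldsymbol x-\bar{\boldsymbol x}$ and $p:=\mathbf 1\otimes C(\sigma-\bar\sigma)$, with initial values $y_0$ and $p_0$. The function

$$g(y):=\varphi(\bar{\boldsymbol x}+y)-\varphi(\bar{\boldsymbol x})+(\mathbf 1\otimes C\bar\sigma)^\top y-\tfrac\ell2\|y\|^2$$

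is convex and $0\in\partial g(0)$, so $g\ge g(0)=0$. For a locally bounded signal $w\in\partial g(y)$, we have almost everywhere

$$\dot y=-\ell y-w-p,\qquad\dot p=k(\boldsymbol Cy-p).\tag{5}$$

**Proposition 1** (*Balanced form*). Let $\boldsymbol B:=k\boldsymbol C-d^2I$ and

$$(z,v,\delta):=\begin{cases}(y-dF_ky,\ \ w,\ \ p_0)&\text{if }k\ge\ell,\\ (y,\ \ w-|d|F_mw,\ \ p_0+|d|y_0)&\text{if }k<\ell.\end{cases}$$

Then $z(0)=y_0$ and, almost everywhere,

$$\dot z=-mz-\boldsymbol BF_mz-v-e^{-\alpha t}\delta.\tag{6}$$

Moreover, $\int_0^Te^{2\rho t}v^\top z\,dt\ge0$ for all $T\ge0$ whenever $0\le2\rho\le\min\{k,m\}$. □

**Theorem 1** (*Global exponential convergence*). Suppose that (3) holds, and let

$$\rho:=\min\Big\{\rho_C,\ \ell,\ \frac k2,\ \frac{k+\ell}4\Big\}>0.\tag{7}$$

Then, for every $N$, the game has a unique aggregative equilibrium $\bar{\boldsymbol x}$. With $\bar\sigma=\mathrm{avg}(\bar{\boldsymbol x})$, every solution of (2) satisfies, for all $t\ge0$,

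$$\|\boldsymbol x(t)-\bar{\boldsymbol x}\|_N\le Re^{-\rho t},\qquad\|\sigma(t)-\bar\sigma\|\le\big(\|\sigma_0-\bar\sigma\|+2R\big)e^{-\rho t},$$

where $R:=3\|\boldsymbol x_0-\bar{\boldsymbol x}\|_N+\frac{12\|C\|}{k+\ell}\|\sigma_0-\bar\sigma\|$. □

For the converse, we use the weaker property claimed in [1], which does not require a unique equilibrium.

**Definition 2** (*Universal gain*). A gain $k$ is universal for $C$ if, for every $N$ and all local data satisfying Standing Assumption 1, every solution of (2) approaches the set of equilibria exponentially fast. □

**Theorem 2** (*Necessity*). Let $k>0$.

1. If $C$ is normal, then $k$ is universal for $C$ if and only if $\gamma(C)<\kappa$.
2. For any $C$, the gain $k$ is universal for $I_2\otimes C$ if and only if $\gamma(C)<\kappa$.
3. For any $C$, if $k$ is universal for $C$, then $\gamma(C)<4\kappa$.

The counterexamples have polynomial costs and compact polyhedral sets, so they satisfy the assumptions of [1]. In items 1 and 2 they exist for every $N$. If $\gamma(C)<\infty$, they have quadratic costs and a nonconstant periodic solution. □

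The matrix $I_2\otimes C$ describes two commodities priced by the same rule, and it has the same numerical range as $C$. Hence (3) is the weakest sufficient condition that depends only on $\ell$, $k$, $N$ and $\mathcal W(C)$.

**Proposition 2** (*Worst-case rate*). Let $C$ be normal, let $N\ge2$, and suppose that (3) holds. No exponential rate above $\rho^\star:=\min\{\rho_C,\ell,k\}$ is valid for all local data. The rate in (7) satisfies $\rho\ge\rho^\star/2$. It equals $\rho^\star$ if $k\ge3\ell$ or if $2\rho_C\le\min\{k,m\}$. □

## IV. Sharp conditions under coupling constraints

For a shared constraint $A\boldsymbol x\le h$ with $h\in\mathbb R^M$, the dynamics of [2] are

$$\begin{aligned}\dot{\boldsymbol x}&\in-\partial\varphi(\boldsymbol x)-\mathbf 1\otimes C\sigma-A^\top\lambda,\\ \dot\sigma&=k\,(\mathrm{avg}(\boldsymbol x)-\sigma),\\ \dot\lambda&\in A\boldsymbol x-h-\mathrm N_{\mathbb R^M_{\ge0}}(\lambda).\end{aligned}\tag{8}$$

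Their equilibria are the Karush–Kuhn–Tucker points that define variational generalized aggregative equilibria [2]. In this setting small gains still enlarge the convergence region, but large gains no longer do.

**Theorem 3** (*Convergence with coupling constraints*). Let $\kappa_{\rm c}:=\kappa$ if $k<\ell$, and $\kappa_{\rm c}:=4\ell$ if $k\ge\ell$.

1. If $\gamma(C)<\kappa_{\rm c}$ and (8) has an equilibrium, then all equilibria are Lyapunov stable and every solution converges to one of them.
2. Let $C$ be normal or of the form $I_2\otimes C'$, with $\kappa_{\rm c}\le\gamma(C)<\infty$. For every $N$, there is a game with quadratic costs, compact sets and affine coupling constraints for which (8) has an equilibrium and a nonconstant periodic solution. □

**Remark 2.** The sufficiency proofs use the prices only through (5). Thus Theorem 1 and item 1 of Theorem 3 also hold for agent-dependent matrices $C_i$. It suffices to use $\boldsymbol C:=\frac1N\mathrm{col}(C_1,\dots,C_N)(\mathbf 1^\top\otimes I)$ in place of $C$ in $\gamma(C)$, $\rho_C$ and $\|C\|$. □

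## V. Discussion on the convergence condition

We first solve (3) for the gain. If $\gamma:=\gamma(C)<4\ell$, every $k>0$ is admissible. This includes all symmetric $C\succ-\ell I$, whatever their norm. If $4\ell\le\gamma<\infty$, then (3) reads

$$k\notin[k_-,k_+],\qquad k_\pm:=\tfrac14\big(\sqrt\gamma\pm\sqrt{\gamma-4\ell}\big)^2.\tag{9}$$

In particular, any positive $k\ge\gamma$ works.

Next, consider the condition $\min\{\ell,k\}>\frac12\|C\|_\infty+\frac k{2N}$ of [1, Th. 1]. Take $\ell=k=1$, $N\ge5$, $f^i=\frac12\|\cdot\|^2$, $\mathcal X^i=[-2,2]^2$ and

$$C=\begin{bmatrix}-3/4&-1\\1&-3/4\end{bmatrix}.$$

That condition holds, because $1>\frac78+\frac1{10}$. By Lemma 1, the origin is the only equilibrium. Identify $\mathbb R^2$ with $\mathbb C$, so that $C$ is multiplication by $-\frac34+j=-(1-\frac j2)^2$. Then

$$\sigma(t)=e^{-jt/2},\qquad x^i(t)=(1-\tfrac j2)\,e^{-jt/2}$$

is a periodic solution in the interior of the constraints. Hence [1, Th. 1] needs a correction. The gap is in the Gershgorin step, where the rows associated with $\sigma$ contain $N$ off-diagonal blocks rather than one.

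The Lyapunov argument of [1] does give a valid condition. With $\tilde\sigma:=\sigma-\bar\sigma$ and any weight $\tau>0$,

$$\frac{d}{dt}\Big(\tfrac12\|y\|^2+\tfrac{N\tau}{2k}\|\tilde\sigma\|^2\Big)\le-\sum_i\Big(\ell\|y^i\|^2+y^{i\top}(C-\tau I)\tilde\sigma+\tau\|\tilde\sigma\|^2\Big).$$

The right-hand side is negative definite exactly when

$$\|C-\tau I\|^2<4\ell\tau.\tag{10}$$

The function used in [1] corresponds to $\tau=k/N$. For this $\tau$, (10) is also what the strict monotonicity assumption of [2] requires in order to hold for all $\ell$-strongly convex costs. For fixed $k$ and $C\ne0$, it fails when $N$ is large.

For any $\tau$, (10) implies that each $a+jb\in\mathcal W(C)$ satisfies

$$b^2<4\ell\tau-(a-\tau)^2=4\ell(\ell+a)-(a-\tau+2\ell)^2.$$

So even the best weight only reaches matrices with $\gamma(C)<4\ell$. Theorems 1 and 3 cover those matrices for all gains, and they cover every finite $\gamma(C)$ for suitable gains.

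## VI. Illustrative example: Demand side management

The simulation in [1] has $C=1$, $\ell=1.5$ and $k\in\{0.2,0.4,0.6\}$. Only the last gain meets the condition stated there. Since $\gamma(C)=0$, Theorem 1 applies to every $k>0$.

For an asymmetric example, take four periodic time slots, and let the price in each slot depend on the demand in that slot and in the previous one. Specifically, let $\ell=1$ and $C=5(I+S)$, with $S$ the $4\times4$ cyclic shift. This matrix is normal, with eigenvalues $0$, $10$ and $5\pm5j$. Thus $\gamma(C)=25/6>4\ell$, and (10) fails for every weight.

By (9) and Theorem 2, a gain is universal if and only if $k<2/3$ or $k>3/2$. For $k=5$, Proposition 2 gives the exact worst-case rate

$$3-\sqrt{(\sqrt{1066}-21)/2}\approx0.59.$$

If arbitrary affine coupling constraints are allowed, Theorem 3 shows that convergence is guaranteed if and only if $k<2/3$.

## VII. Conclusion and outlook

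For normal price matrices, the integral dynamics converge exponentially for all strongly convex costs and convex local constraints exactly when the polynomials (4) are Hurwitz. For arbitrary matrices, the same test on the numerical range is sufficient.

Two gaps remain. For a given non-normal matrix, our results do not in general decide the range $\kappa\le\gamma(C)<4\kappa$. For normal $C$ with $k<3\ell$ and $2\rho_C>\min\{k,m\}$, they determine the worst-case rate only within a factor of two.

## Appendix: Proofs

We use two standard facts from [15].

**(F1)** [15, Th. 3.17]. Let $\mathcal A$ be a set-valued mapping on a Euclidean space such that $\mathcal A+\omega I$ is maximally monotone for some $\omega\ge0$. From each point of $\mathrm{dom}\,\mathcal A$, the inclusion $\dot\xi\in-\mathcal A\xi$ has a unique solution on $[0,\infty)$, which is locally Lipschitz. The distance between two solutions grows at most by the factor $e^{\omega t}$.

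**(F2)** [15, Lemma A.5]. Let $\psi\ge0$ be continuous, $\pi\ge0$ integrable and $\psi_0\ge0$. If $\frac12\psi(T)^2\le\frac12\psi_0^2+\int_0^T\pi\psi\,dt$ for all $T$, then $\psi(T)\le\psi_0+\int_0^T\pi\,dt$.

### Proof of Lemma 1

Up to sign, the right-hand side of (2) is the sum of an affine mapping and a convex subdifferential with closed domain $\boldsymbol{\mathcal X}\times\mathbb R^n$. Hence (F1) applies. It applies in the same way to (8), on $\boldsymbol{\mathcal X}\times\mathbb R^n\times\mathbb R^M_{\ge0}$.

The description of the equilibria follows from Definition 1. The matrix $\boldsymbol C$ is orthogonally similar to $\mathrm{diag}(C,0,\dots,0)$. So if $\ell I+C_{\rm s}\succ0$, the mapping

$$\partial\varphi+\boldsymbol C=(\partial\varphi-\ell I)+(\ell I+\boldsymbol C)$$

is maximally and strongly monotone, and it has exactly one zero. ∎

### Proof of Lemma 2

Since $0\le g(u)\le w^\top u$, the signal $q:=F_\mu[g(u)]\ge0$ is well defined, and $\dot q=-\mu q+g(u)$. The measure $ce^{-\mu(t-\tau)}d\tau$ on $[0,t]$ has mass at most one, and $g(0)=0$. Jensen's inequality therefore gives $g(cF_\mu u)\le cq$. By the subgradient inequality,

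$$w^\top(u-cF_\mu u)\ge g(u)-cq=\dot q+(\mu-c)q\ge\dot q+2\rho q.$$

Hence the first integral is at least $e^{2\rho T}q(T)\ge0$.

The convex conjugate satisfies $g^*\ge g^*(0)=0$ and $u\in\partial g^*(w)$. The second inequality is the first one applied to $g^*$. ∎

### Proof of Lemma 3

Extend $z$ by zero outside $[0,T]$, and let $\hat z$ be its Fourier transform. By Parseval's identity,

$$\int_0^Tz^\top BF_\mu z\,dt=\frac1{2\pi}\int_{\mathbb R}\mathrm{Re}\,\frac{\hat z(\omega)^*B\hat z(\omega)}{\mu+j\omega}\,d\omega.$$

For each $\omega$, we have $\hat z^*B\hat z=\zeta\|\hat z\|^2$ for some $\zeta\in\mathcal W(B)$. Moreover,

$$\mathrm{Re}\,\frac{\zeta}{\mu+j\omega}=\frac1{2\mu}\mathrm{Re}\Big(\zeta+\zeta\,\frac{\mu-j\omega}{\mu+j\omega}\Big)\ge\frac{\mathrm{Re}\,\zeta-|\zeta|}{2\mu}\ge-\frac{\chi(B)}\mu.$$

A second use of Parseval's identity gives the claim. ∎

### Proof of Proposition 1

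We use the identities $k-d=\ell+d=m$.

*Case $k\ge\ell$.* Here $\alpha=k$. Let $\eta:=F_ky$, so that $y=z+d\eta$ and $p=k\boldsymbol C\eta+e^{-kt}p_0$. Then $\dot\eta=-k\eta+y=-m\eta+z$, so $\eta=F_mz$. By (5),

$$\dot z=-\ell(z+d\eta)-w-p-d(z-m\eta)=-mz-\boldsymbol B\eta-w-e^{-kt}p_0,$$

which is (6). The integral inequality is the first one of Lemma 2 with $\mu=k$ and $c=d$. It requires $2\rho\le k-d=m$.

*Case $k<\ell$.* Here $\alpha=m$ and $v=w+dF_mw$. Define

$$\Delta:=p-dy-\boldsymbol BF_my-dF_mw.$$

The first equation in (5) reads $\dot y=-my-\boldsymbol BF_my-v-\Delta$. Using both equations in (5),

$$\dot\Delta+m\Delta=(k\boldsymbol Cy-dp)-d\,(dy-w-p)-\boldsymbol By-dw=0.$$

Hence $\Delta=e^{-mt}(p_0-dy_0)=e^{-mt}\delta$, which gives (6). The integral inequality is the second one of Lemma 2 with $\mu=m$ and $c=|d|$. It requires $2\rho\le m-|d|=k$. ∎

### Proof of Theorem 1

Lemma 1 gives existence and uniqueness of the equilibrium. Let $\mu:=m-\rho\ge m/2$. From $\rho\le\rho_C$ we get $\chi(kC-d^2I)\le\mu^2$. From $\rho\le\min\{k,\ell\}=m-|d|$ we get $\phi(-d^2)=d^2\le\mu^2$. The matrix $\boldsymbol B$ is orthogonally similar to $\mathrm{diag}(kC-d^2I,-d^2I,\dots,-d^2I)$, so convexity of $\phi$ yields

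$$\chi(\boldsymbol B)\le\max\{\chi(kC-d^2I),\,d^2\}\le\mu^2.\tag{11}$$

Put $Z:=e^{\rho t}z$, and note that $e^{\rho t}F_mz=F_\mu Z$. Multiplying (6) by $e^{2\rho t}z^\top$ and integrating gives

$$\begin{aligned}\tfrac12\|Z(T)\|^2-\tfrac12\|y_0\|^2={}&-\int_0^T\big(\mu\|Z\|^2+Z^\top\boldsymbol BF_\mu Z\big)dt\\&-\int_0^Te^{2\rho t}v^\top z\,dt-\int_0^Te^{-(\alpha-\rho)t}\delta^\top Z\,dt.\end{aligned}$$

The first integral is nonnegative by Lemma 3 and (11). The second is nonnegative by Proposition 1. Since $\alpha-\rho\ge m/2$, (F2) gives

$$\|Z(T)\|\le\|y_0\|+2\|\delta\|/m\qquad\text{for all }T\ge0.$$

If $k<\ell$, then $e^{\rho t}y=Z$ and $\|\delta\|\le\|p_0\|+m\|y_0\|$. If $k\ge\ell$, then $\delta=p_0$ and $e^{\rho t}y=Z+dF_\mu Z$, with $d/\mu\le2$. In both cases,

$$e^{\rho t}\|y(t)\|\le3\|y_0\|+6\|p_0\|/m.$$

Since $\|p_0\|\le\sqrt N\,\|C\|\,\|\sigma_0-\bar\sigma\|$, this is the first estimate. The second follows from

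$$\sigma(t)-\bar\sigma=e^{-kt}(\sigma_0-\bar\sigma)+kF_k[\mathrm{avg}(y)](t),\tag{12}$$

because $\|\mathrm{avg}(y)\|\le\|y\|_N$ and $k/(k-\rho)\le2$. ∎

### Proof of Theorem 2

Sufficiency in items 1 and 2 follows from Theorem 1 and $\gamma(I_2\otimes C)=\gamma(C)$. We now construct the counterexamples.

*Step 1: the case $\gamma(C)=\infty$.* There is a real unit vector $e_1$ with $c:=-e_1^\top Ce_1\ge\ell$. For all $i$, let $\mathcal X^i=[0,1]e_1$ and $f^i(x)=\frac c2\|x\|^2+\frac14\|x\|^4$.

At an equilibrium, all agents have the same best response $re_1$. Optimality requires $r^3(r'-r)\ge0$ for all $r'\in[0,1]$, so $r=0$. Thus the origin is the only equilibrium.

The system

$$\dot r=-cr-r^3+c\varsigma,\qquad\dot\varsigma=k(r-\varsigma)$$

leaves $[0,1]^2$ invariant. Its solutions in this square give solutions $x^i=re_1$, $\sigma=\varsigma e_1$ of (2). The quantity $\psi:=r+c\varsigma/k$ satisfies $\dot\psi=-r^3\ge-\psi^3$. If $\psi(0)>0$, then $\psi(t)\ge(\psi(0)^{-2}+2t)^{-1/2}$, which excludes exponential convergence.

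The same argument applies to $I_2\otimes C$. From now on $\gamma(C)<\infty$, so the equilibrium is unique by Lemma 1.

*Step 2: a periodic solution.* Let $E=[e_1\ e_2]$ have real orthonormal columns. Let $\vartheta\in(0,1]$ with $\vartheta N$ an integer, and let $\Theta:=\mathrm{diag}(1,\vartheta)$. Suppose that $\Theta E^\top CE$ has an eigenvalue $\zeta=a+jb$ with

$$b^2\ge\kappa(\ell+a)>0.\tag{13}$$

By the intermediate value theorem, there is $L\ge\ell$ with $kb^2=(k+L)^2(L+a)$. Then $\omega:=-kb/(k+L)\ne0$ satisfies $(j\omega+L)(j\omega+k)+k\zeta=0$. The linear system

$$\dot r=-Lr-E^\top CE\varsigma,\qquad\dot\varsigma=k(\Theta r-\varsigma)$$

has characteristic polynomial $\det\big((s+L)(s+k)I+k\Theta E^\top CE\big)$. It therefore has a nonconstant periodic solution, which we scale so that $r(t)\in(-1,1)^2$.

Let $f^i=\frac L2\|\cdot\|^2$ for all $i$, and let $\sigma=E\varsigma$. For $i\le\vartheta N$, take $\mathcal X^i=E[-1,1]^2$ and $x^i=Er$. For the other agents, take $\mathcal X^i=[-1,1]e_1$ and $x^i=r_1e_1$. Then $\mathrm{avg}(\boldsymbol x)=E\Theta r$. Each normal cone contains the orthogonal complement of the span of $\mathcal X^i$, so $(\boldsymbol x,\sigma)$ is a nonconstant periodic solution of (2). It remains to arrange (13).

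*Step 3: items 1 and 2.* Suppose that $\gamma(C)\ge\kappa$, and take $\vartheta=1$. If $C$ is normal, then $\gamma(C)$ is attained at a nonreal eigenvalue $a+jb$. The real normal form of $C$ provides $E$ such that $E^\top CE$ equals

$$\begin{bmatrix}a&-b\\b&a\end{bmatrix}.\tag{14}$$

For arbitrary $C$, let $\gamma(C)$ be attained at $a+jb=v^*Cv$, where $v=v_1+jv_2$ is a unit vector with $v_1,v_2$ real. The matrix

$$E:=\begin{bmatrix}v_1&-v_2\\v_2&v_1\end{bmatrix}$$

has orthonormal columns, and $E^\top(I_2\otimes C)E$ equals (14). In both cases Step 2 applies for every $N$.

*Step 4: item 3.* Suppose that $\gamma(C)\ge4\kappa$, and choose $v$ and $a+jb$ as above. Since $b\ne0$, the vectors $v_1,v_2$ span a plane. Choose an orthonormal basis $E$ of this plane such that

$$E^\top CE=\begin{bmatrix}a_1&-c\\c&a_2\end{bmatrix},\qquad-\ell<a_1\le a_2.$$

Write $v=Eu$ with $u\in\mathbb C^2$ a unit vector. Then $a=a_1|u_1|^2+a_2|u_2|^2$ and $0<|b|\le2|c||u_1||u_2|$. Therefore

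$$4c^2|u_2|^2\ge b^2\ge4\kappa(\ell+a)>4\kappa(\ell+a_2)|u_2|^2,$$

so $c^2>\kappa(\ell+a_2)$. The eigenvalues of $\Theta E^\top CE$ are $a'\pm\sqrt{-D}$, where

$$a'=\tfrac12(a_1+\vartheta a_2)>-\ell,\qquad D=\vartheta c^2-\tfrac14(\vartheta a_2-a_1)^2.$$

If $a_2-a_1\le\kappa$, take $\vartheta=1$. Then

$$D>\kappa(\ell+a_2)-\tfrac\kappa4(a_2-a_1)\ge\kappa(\ell+a').$$

Otherwise $a_2>\kappa+a_1>0$, and we take $\vartheta=(\kappa+a_1)/a_2\in(0,1)$. Then $a'=a_1+\kappa/2$ and, since $\kappa\ge4\ell$,

$$D>\kappa(\kappa+a_1)-\tfrac14\kappa^2=\kappa\big(a'+\tfrac\kappa4\big)\ge\kappa(\ell+a').$$

The strict inequality $D>\kappa(\ell+a')$ persists for a nearby rational $\vartheta\in(0,1]$. Step 2 then applies to the eigenvalue $a'+j\sqrt D$, for any $N$ with $\vartheta N$ an integer. ∎

### Proof of Proposition 2

If $\mathcal X^i=\{0\}$ for all $i$, then $\sigma(t)=e^{-kt}\sigma_0$. So no rate above $k$ is valid.

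Now take $\mathcal X^i=[-1,1]^n$ and $f^i=\frac\ell2\|\cdot\|^2$, so that (2) is linear near the origin. There is a solution with $x^1=-x^2=e^{-\ell t}x^1(0)\ne0$ and all other variables zero. So no rate above $\ell$ is valid.

Since $C$ is normal and $\phi$ is convex, we have $\chi(kC-d^2I)=\phi(k\zeta-d^2)$ for an eigenvalue $\zeta$ of $C$. The roots of (4) for this $\zeta$ are eigenvalues of the linear dynamics restricted to $x^1=\dots=x^N$. One of them has real part $-\rho_C$, so no rate above $\rho_C$ is valid.

Finally, $\min\{k/2,(k+\ell)/4\}\ge\frac12\min\{k,\ell\}$, which gives $\rho\ge\rho^\star/2$. In each of the two stated cases, both $\rho$ and $\rho^\star$ equal $\min\{\rho_C,\ell\}$. ∎

### Proof of Theorem 3

*Item 1.* Fix any equilibrium $(\bar{\boldsymbol x},\bar\sigma,\bar\lambda)$. Define $y$ and $p$ as in Section III, add the term $\bar\lambda^\top Ay$ to $g$, and let $u:=\lambda-\bar\lambda$. Again $g\ge g(0)=0$, and (5) holds with $w+A^\top u$ in place of $w$, where $w\in\partial g(y)$. In addition,

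$$\dot u=Ay-w_{\rm c},\qquad w_{\rm c}\in\partial g_{\rm c}(u),\qquad g_{\rm c}(u):=\iota_{\mathbb R^M_{\ge0}}(\bar\lambda+u)-(A\bar{\boldsymbol x}-h)^\top u.$$

The equilibrium conditions give $g_{\rm c}\ge g_{\rm c}(0)=0$ and $A\bar{\boldsymbol x}\le h$.

If $k<\ell$, set $c:=|d|$ and $Hy:=my+\boldsymbol BF_my$. If $k\ge\ell$, set $c:=0$ and $Hy:=\ell y+k\boldsymbol CF_ky$. With $\delta$ as in Proposition 1, in both cases

$$\dot y=-Hy-(w-cF_mw)-A^\top(u-cF_mu)-e^{-\alpha t}\delta.\tag{15}$$

For $k<\ell$ this is (6), whose derivation used only the two equations in (5). For $k\ge\ell$ it follows by solving (5) for $p$.

If $k<\ell$, then $\chi(\boldsymbol B)<m^2$ by (11). If $k\ge\ell$, then $\gamma(C)<4\ell$ and (1) give $\chi(\boldsymbol C)\le\chi(C)<\ell$. In both cases, Lemma 3 provides $\epsilon>0$ such that $\int_0^Ty^\top Hy\,dt\ge\epsilon\int_0^T\|y\|^2dt$ for all $T$.

Let $\theta:=c/m\in[0,1)$ and $\xi:=u-mF_mu$. Then $\xi(0)=u_0$, $\dot u=\dot\xi+m\xi$ and $u-cF_mu=(1-\theta)u+\theta\xi$. Hence

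$$(u-cF_mu)^\top Ay=\frac{d}{dt}\Big[\tfrac{1-\theta}2\|u\|^2+\tfrac\theta2\|\xi\|^2\Big]+\theta m\|\xi\|^2+w_{\rm c}^\top(u-cF_mu).$$

Multiply (15) by $y^\top$, integrate, and apply Lemma 2 with $\rho=0$ to $g$ and to $g_{\rm c}$. This gives

$$\begin{aligned}\tfrac12\|y(T)\|^2+\tfrac{1-\theta}2\|u(T)\|^2&+\epsilon\int_0^T\|y\|^2dt\\&\le\tfrac12\|y_0\|^2+\tfrac12\|u_0\|^2+\|\delta\|\int_0^Te^{-\alpha t}\|y\|\,dt.\end{aligned}$$

By (F2), $\sup_t\|y(t)\|\le(\|y_0\|^2+\|u_0\|^2)^{1/2}+\|\delta\|/\alpha$. Substituting this bound back and using (12), the distance from the equilibrium never exceeds a constant times its initial value. So every equilibrium is Lyapunov stable and every solution is bounded. Also $y\in L^2(0,\infty)$, and therefore $\sigma(t)\to\bar\sigma$ by (12).

Take a limit point of the given solution. By (F1), the solution starting at this point is a locally uniform limit of time shifts of the given one. It therefore consists of limit points, and along it $\boldsymbol x\equiv\bar{\boldsymbol x}$ and $\sigma\equiv\bar\sigma$. Its multiplier is, componentwise,

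$$\lambda(t)=\max\{0,\ \lambda(0)+t(A\bar{\boldsymbol x}-h)\},$$

which is constant after a finite time. Thus some limit point of the given solution is an equilibrium. Since that equilibrium is Lyapunov stable, the solution converges to it.

*Item 2.* As in Step 3 of the proof of Theorem 2, there is $E$ such that $E^\top CE$ equals (14), with $b^2\ge\kappa_{\rm c}(\ell+a)>0$. If $b^2\ge\kappa(\ell+a)$, use the periodic solution of Step 2, with a constraint that is never active and $\lambda\equiv0$.

Otherwise $k>\ell$ and

$$4\ell(\ell+a)\le b^2<\kappa(\ell+a)<4k(k+a).$$

So there is $L\in[\ell,k)$ with $b^2=4L(L+a)$. Let $\zeta:=a+jb$ and $\omega:=-kb/(2L)\neq 0$, and choose $\nu>0$ with $N\nu^2=\omega^2(1-L/k)$. Take

$$\mathcal X^i=E[-1,1]^2,\qquad f^i(x)=\tfrac L2\|x\|^2-\nu(E\mathbf 1_2)^\top x,\qquad A\boldsymbol x=\nu E^\top\textstyle\sum_ix^i,\qquad h=0.$$

Then $(0,0,\mathbf 1_2)$ is an equilibrium. Put $x^i=Er$, $\sigma=E\varsigma$ and $\lambda=\mathbf 1_2+u$, and identify $\mathbb R^2$ with $\mathbb C$. For small $r$ and $u$, (8) becomes

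$$\dot r=-Lr-\zeta\varsigma-\nu u,\qquad\dot\varsigma=k(r-\varsigma),\qquad\dot u=N\nu r.$$

From $b^2=4L(L+a)$ we get $k\zeta/(k+j\omega)=-L-j\omega L/k$. Therefore

$$j\omega+L+\frac{k\zeta}{k+j\omega}+\frac{N\nu^2}{j\omega}=0.$$

For small $\varepsilon>0$, the signals $r=\varepsilon e^{j\omega t}$, $\varsigma=kr/(k+j\omega)$ and $u=N\nu r/(j\omega)$ thus give a nonconstant periodic solution of (8). ∎
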